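# Boosting and the Threshold Density of DNF

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Harmonic Sieve learns an $s$-term DNF to error $\epsilon$ by boosting, and outputs a majority of $O(s^2\log(1/\epsilon))$ parities. This count comes from a general bound on boosting which is optimal against an adversarial weak learner. We ask whether it is also the right count for DNF and parities. We show that it is, up to logarithmic factors, for every $\epsilon$ below a fixed inverse polynomial in $s$. The lower bound holds for an explicit read-once DNF and allows arbitrary real weights. At zero error it shows that the classical bound of $O(ns^2)$ parities for an $n$-variable DNF is nearly tight. We then extend the argument from parities to arbitrary features which are fixed before the signs of the literals are known. The main step converts a threshold representation, which may have no margin, into a sum of accurate approximators for the individual terms.

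**Keywords:** boosting, DNF, threshold of parities, sign-rank

## 1. Introduction

### 1.1. Boosting and Parities

This paper studies how many weak hypotheses are needed in one of the best known applications of boosting, Jackson's Harmonic Sieve (Jackson, 1997).

A boosting algorithm combines $O(\gamma^{-2}\log(1/\epsilon))$ hypotheses of advantage $\gamma$ into a majority vote of error $\epsilon$. Under every distribution, an $s$-term DNF is predicted with advantage $\Omega(1/s)$ by some parity or negated parity. The Sieve therefore outputs a majority of $O(s^2\log(1/\epsilon))$ parities. Taking $\epsilon<2^{-n}$ gives an exact representation with $O(ns^2)$ parities; see also (Bruck and Smolensky, 1992; Krause and Pudlák, 1997).

Klivans and Servedio (2003) identified the number of boosting stages with the loss in circuit size in a hard-core set construction. They argued that this loss is optimal for their techniques by appealing to Freund's lower bound on boosting (Freund, 1995). They also gave two faster versions of the Sieve. One outputs a majority of parities and the other a majority of majorities of parities.

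Freund's bound says nothing about this application. His weak learner is designed to be as unhelpful as possible, whereas parities are highly structured and a DNF is just an OR of $s$ simple pieces. Does a single vote really need $s^2\log(1/\epsilon)$ parities, or is this number an artifact of boosting?

The usual method cannot answer this question. It exhibits a distribution under which all parities have small correlation with the target, and bounds the size by the reciprocal of that correlation (Bruck, 1990; Krause and Pudlák, 1997). For a DNF this never gives more than $2s+1$. Linear algebra gives a bound of $n$. We know of no earlier lower bound which is superlinear in $n+s$.

### 1.2. Our Results

We show that the boosting bound is essentially the truth. There is a constant $C$ such that, for all $n\ge Cs\log s$ and $0\le\epsilon\le s^{-C}$, the hardest $s$-term DNF on $n$ variables requires a threshold of

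$$\tilde\Theta\big(s^2\min\{n,\log(1/\epsilon)\}\big)$$

parities to achieve error $\epsilon$ under the uniform distribution (Theorem 10 and Corollary 11). The hard formula is the Tribes function, an OR of ANDs on disjoint variables. The weights may be arbitrary real numbers. Table I compares the bounds.

*Table I. Number of parities needed for the hardest $s$-term DNF.*

| Source | Error $2^{-n}\le\epsilon\le s^{-C}$ | Zero error |
|---|---|---|
| Upper bound (Jackson, 1997) | $O(s^2\log(1/\epsilon))$ | $O(ns^2)$ |
| Linear algebra (Lemma 9) | $\Omega(\min\{n,s\log(1/\epsilon)\})$ | $\Omega(n)$ |
| This paper | $\tilde\Omega(s^2\log(1/\epsilon))$ | $\tilde\Omega(ns^2)$ |

We then isolate the property of parities which is responsible. A set of parities which serves for Tribes also serves after any of the variables are negated. We show that *any* set of real-valued features with this property must be large. For terms of suitable width, error $\epsilon$ requires $\tilde\Omega(s^2\log(1/\epsilon))$ features (Theorem 14). For terms of sufficiently large logarithmic width, zero error requires $\tilde\Omega(s^3)$ features (Theorem 16). Parities attain both bounds.

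Our lower bounds do not cover constant $\epsilon$, and they leave a polylogarithmic gap which we have not tried to minimize.

### 1.3. Related Work

Later work made uniform-distribution DNF learning faster and simpler (Bshouty et al., 2004; Feldman, 2007; Feldman, 2012), but its bounds on the number of parities remain at least quadratic in $s$. Freund's bound can be circumvented, with combining rules other than a single vote, for weak hypotheses of small VC dimension (Alon et al., 2021) and for concept classes closed under XOR (Prairie and Tan, 2026). For hard-core sets, Lu et al. (2011) prove black-box lower bounds, and Blanc et al. (2024) show that a loss of $\gamma^2$ is necessary for general circuits. None of these results determines the cost of DNF.

The number of features needed at zero error is a sign-rank. The class of all DNF has exponentially large sign-rank (Razborov and Sherstov, 2010), but this does not constrain the Sieve, whose parities depend on the target. The matrix we study is an OR of $s$ equality tests, which has sign-rank $2^{O(s)}$ at every width (Hatami et al., 2022; Göös et al., 2025). Recent lower bounds for exact and approximate sign-rank include (Frick et al., 2026; Bindua et al., 2026). We credit the techniques we borrow where they are used.

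### 1.4. Organization

Section 2 gives definitions and recalls the upper bound. Section 3 collects analytic tools. In Section 4 we convert thresholds into sums. Section 5 applies this conversion to parities, and Section 6 applies it to arbitrary features.

## 2. Threshold-of-Parity Overview

### 2.1. Definitions

Boolean functions take values in $\{-1,1\}$, with $-1$ meaning true. Logarithms are base 2. Expectations and norms $\|H\|_p=(E|H|^p)^{1/p}$ refer to the uniform distribution unless another is named. We write $H^+=\max(H,0)$ and $H^-=\max(-H,0)$. The letters $c$ and $C$ denote positive absolute constants which may change from line to line. The notation $\tilde\Omega(B)$ hides a factor polylogarithmic in $B$.

For $a\in\{0,1\}^n$, the parity $\chi_a$ is $\chi_a(z)=(-1)^{a\cdot z}$. Each real function $P$ on $\{0,1\}^n$ has a unique expansion $\sum_a\hat P(a)\chi_a$.

**Definition 1.** A real function $P$ *$\epsilon$-represents* a Boolean function $f$ on the same finite domain if $\Pr[f(z)P(z)\le0]\le\epsilon$. For $f$ on $\{0,1\}^n$, the *threshold density* $\mathrm{dns}_\epsilon(f)$ is the least number of nonzero coefficients $\hat P(a)$ in such a $P$.

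A weighted vote of $K$ parities with error $\epsilon$ shows that $\mathrm{dns}_\epsilon(f)\le K+1$, since the constant parity can supply the threshold and break ties.

**Definition 2.** Let $s\ge2$, $\Sigma=\{0,1\}^w$, $q=2^w$ and $n=sw$. We view $z\in\{0,1\}^n$ as a sequence of *blocks* $z_1,\dots,z_s\in\Sigma$. A sequence of blocks is *hit* if some block is zero, and *clean* otherwise. The *Tribes function* $f_{s,w}$ is $-1$ on hit inputs and $1$ on clean inputs. A pair $(x,y)$ is hit or clean according as $x\oplus y$ is, and we put $f^\oplus(x,y)=f_{s,w}(x\oplus y)$.

Thus $f_{s,w}$ is a read-once DNF with $s$ terms of width $w$. A pair is hit exactly when $x_j=y_j$ for some $j$.

### 2.2. The Upper Bound

**Fact 3.** Every $s$-term DNF $f$ on $n$ variables has $\mathrm{dns}_\epsilon(f)=O(s^2\min\{n,\log(1/\epsilon)\})$ for $0\le\epsilon\le1/2$.

**Proof:** We recall the sampling argument of (Bruck and Smolensky, 1992). Let $t_1,\dots,t_s$ be the $0/1$ indicators of the terms and let $R=1-2\sum_jt_j$. Then $fR\ge1$ everywhere and $\sum_a|\hat R(a)|\le2s+1$. Draw $K$ signed parities $\mathrm{sign}(\hat R(a))\chi_a$ independently, with probabilities proportional to $|\hat R(a)|$. By Hoeffding's bound their sum errs at any given point with probability at most $\exp(-K/(2(2s+1)^2))$. Some outcome has error at most this quantity, and an error below $2^{-n}$ is zero. □

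## 3. Analytic Tools

For a function $v$ on $\Sigma^m$, let $N_\rho v(y)$ be the expected value of $v$ when each block of $y$ is independently kept with probability $\rho$ and otherwise resampled uniformly. The operator $N_\rho$ does not increase $\|\cdot\|_p$ for $p\ge1$. We use the standard orthogonal decomposition on a product space (O'Donnell, 2014, Chapter 8).

**Fact 4.** Every $v:\Sigma^m\to\mathbb R^d$ can be written as $v=\sum_{k=0}^mv^{=k}$, where $N_\rho v=\sum_k\rho^kv^{=k}$, $\sum_kE\|v^{=k}(y)\|^2=E\|v(y)\|^2$, and

$$v^{=1}(y)=\sum_j\big(E[v\mid y_j]-Ev\big).$$

The next lemma bounds a linear term using Markov's inequality for polynomials. Related arguments appear in the lower bound on the approximate degree of OR (Nisan and Szegedy, 1994) and in Pisier's bound on the Rademacher projection (Pisier, 1989).

**Lemma 5.** Let $\|\cdot\|$ be a seminorm on a finite-dimensional real vector space. Suppose that $\|H_k\|\le1$ for $0\le k\le m$, and that $\|\sum_k\rho^kH_k\|\le A$ for $0\le\rho\le1/2$. Then $\|H_1\|\le4T^2(A+2^{-T})$ for every integer $T\ge1$.

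**Proof:** Choose a linear functional $\lambda$ with $|\lambda(H)|\le\|H\|$ for all $H$ and $\lambda(H_1)=\|H_1\|$. The polynomial $\sum_{k\le T}\lambda(H_k)\rho^k$ is bounded in absolute value by $A+2^{-T}$ on $[0,1/2]$. Markov's inequality says that a polynomial of degree at most $T$, bounded by $B$ on an interval of length $1/2$, has derivative bounded by $4T^2B$ there. Apply it at $\rho=0$. □

Our second tool says that functions from a space of small dimension cannot have many sharp peaks.

**Lemma 6.** Let $W$ be a space of real functions on a finite set, of dimension at most $D$. There is a function $\kappa\ge0$ with $E\kappa\le D$ such that $H(z)^2\le\kappa(z)E[H^2]$ for all $H\in W$ and all $z$. If $W$ is spanned by parities, then $\kappa\le D$ everywhere.

**Proof:** Let $\kappa$ be the sum of the squares of an orthonormal basis of $W$, and apply Cauchy–Schwarz. For the last assertion, use the parities as the basis. □

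We will apply Lemma 6 to powers and products. This idea comes from (Welch, 1974; Alon, 2009), and a moment form of it appears in (Latała and Nayar, 2020). The relevant dimension is the number of monomials of degree $r$ in $d$ variables,

$$\binom{d+r-1}{r}\le\min\Big\{d^r,\ \big(e(d+r)/r\big)^r\Big\}.\tag{1}$$

## 4. From Thresholds to Sums

### 4.1. The Obstacle

The representation in Fact 3 treats the terms separately. It is a constant plus a sum of $s$ functions, each depending on one block. Each function must respond strongly when its block is zero, while the sum must stay small on clean inputs. Lemma 6 is well suited to showing that such a sum is expensive.

A general representation need not look like this. Its parities may span many blocks, and its values may range over many orders of magnitude. We first fix some blocks so that the representation is rarely much larger than its mean. We then use Lemma 5 to discard all interaction between blocks. It is convenient to do this for $f^\oplus$, so that one argument serves all our applications.

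### 4.2. A General Conversion

**Definition 7.** A function $M$ on $\Sigma^s\times\Sigma^s$ is *$d$-normal* if $E|M|\ge1/d$ and $M(x,y)=\langle u(x),v(y)\rangle$ for maps $u,v$ into the Euclidean unit ball of $\mathbb R^d$.

An *$m$-block reduction* of $M$ is a function $Q$ on $\Sigma^m\times\Sigma^m$ obtained by fixing $(x_j,y_j)$ for some indices $j$ and averaging over $(x_j,y_j)$ for some others. The *additive part* of $Q$ is $\phi_x(y)=\sum_{j=1}^m\phi_x(j,y_j)$, where

$$\phi_x(j,b)=E_y[Q(x,y)\mid y_j=b]-E_y[Q(x,y)].$$

The averaged blocks of $x$ and $y$ are independent, so $Q(x,y)=\langle u'(x),v'(y)\rangle$ for maps $u',v'$ into the same ball. Hence $\phi_x(j,b)$ is a linear function of $u'(x)$. Also $|\phi_x(j,b)|\le2$ and $E_b\,\phi_x(j,b)=0$.

Given $p\ge2$, we use the following seminorm on functions of $(x,y)$:

$$\|H\|_*=\Big(E_y\Big[\big(E_x[\mathbf 1_{\rm clean}|H|^p]\big)^{2/p}\Big]\Big)^{1/2}.$$

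By Jensen's inequality, $\|H\|_*\le\|\mathbf 1_{\rm clean}H\|_p$.

**Theorem 8.** Let $M$ be $d$-normal and $\epsilon$-represent $f^\oplus$. Let $p\ge2$, $T=\lceil\log(4d)\rceil$ and $m=\lfloor s/T\rfloor$. Suppose that

$$m\ge1,\qquad q\ge8sd,\qquad\epsilon\le(4d)^{-p}/q.$$

Then $M$ has an $m$-block reduction $Q$, with mean $\mu\ge1/(4d)$ and additive part $\phi$, such that:

- (a) $E_x\,\phi_x(j,x_j)\le-\mu/2$ for every $j$.
- (b) $\|\phi\|_*\le\Delta$, where $\Delta=28T^2\mu$.
- (c) $\|\mathbf 1_{\rm clean}Q\|_p\le6\mu$, and if $\epsilon=0$ then $Q\le0$ on hit pairs.

**Proof:** Let $\mathcal E$ be the set of pairs where $f^\oplus M\le0$. We have $M^-\le\mathbf 1_{\rm hit}+\mathbf 1_{\mathcal E}$ everywhere, and $M\le\mathbf 1_{\mathcal E}$ on hit pairs. Thus

$$EM=E|M|-2EM^-\ge\frac1d-\frac{2s}q-2\epsilon\ge\frac1{2d}.$$

*Choosing the reduction.* For $0\le t\le T$, let $M_t$ be the conditional expectation of $M$ given the first $tm$ pairs $(x_j,y_j)$, and let $a_t=\|M_t^+\|_p$. By Jensen's inequality,

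$$1/(2d)\le a_0\le a_1\le\dots\le a_T\le1.$$

Since $2^T\ge4d$, some $t<T$ has $a_{t+1}\le2a_t$.

For an assignment $\alpha$ to the first $tm$ pairs, put $Q_\alpha=M_{t+1}(\alpha,\cdot)$, $\mu_\alpha=EQ_\alpha=M_t(\alpha)$ and $\epsilon_\alpha=\Pr[\mathcal E\mid\alpha]$. We claim that some $\alpha$ satisfies

$$(\mu_\alpha^+)^p\ge(a_t/2)^p+4^{-p}\|Q_\alpha^+\|_p^p+2q\epsilon_\alpha.$$

Indeed, the left side has expectation $a_t^p$. The right side has expectation at most $2(a_t/2)^p+2(4d)^{-p}\le4(a_t/2)^p\le a_t^p$. Fix such an $\alpha$ and write $Q=Q_\alpha$ and $\mu=\mu_\alpha$. Then

$$1/(4d)\le\mu\le1,\qquad\|Q^+\|_p\le4\mu,\qquad\epsilon_\alpha\le\mu^p/(2q).\tag{2}$$

*The signs of $Q$.* The assignment $\alpha$ is clean, since otherwise $\mu\le\epsilon_\alpha$, contrary to (2). Let $\eta(x,y)$ be the conditional probability of $\mathcal E$ given $\alpha$ and the $m$ free pairs $(x,y)$. We have $0\le\eta\le1$ and $E\eta=\epsilon_\alpha$, so $\|\eta\|_p\le\mu$. Averaging our two inequalities for $M$ gives

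$$Q\le\eta\ \text{ on hit pairs},\qquad Q^-\le\mathbf 1_{\rm hit}+s/q+\eta\ \text{ everywhere}.\tag{3}$$

The first of these proves the second assertion of (c). It also proves (a), because

$$E_x\,\phi_x(j,x_j)=E[Q\mid x_j=y_j]-\mu\le q\epsilon_\alpha-\mu\le-\mu/2.$$

*Extracting the additive part.* Let $N_\rho$ act on $y$ only. A clean pair becomes hit with probability at most $m/q$. By (3), on clean pairs we therefore have

$$|N_\rho Q|\le N_\rho(Q^++\eta)+2s/q.$$

Since $2s/q\le\mu$, it follows from (2) that $\|\mathbf 1_{\rm clean}N_\rho Q\|_p\le6\mu$ for all $0\le\rho\le1$. The case $\rho=1$ completes (c).

By Fact 4, $N_\rho Q=\sum_k\rho^kH_k$, where $H_k(x,y)=\langle u'(x),(v')^{=k}(y)\rangle$. Here $H_1=\phi$, and $\|H_k\|_*^2\le E_y\|(v')^{=k}(y)\|^2\le1$. Lemma 5 gives $\|\phi\|_*\le4T^2(6\mu+2^{-T})$. Since $2^{-T}\le\mu$, this proves (b). □

## 5. Near-Optimality of the Sieve's Hypothesis

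### 5.1. The Lower Bound for Tribes

We begin with the linear-algebra bound, which handles very small $s$.

**Lemma 9.** If $q\ge2s$ and $\epsilon\le q^{-2}$, then $\mathrm{dns}_\epsilon(f_{s,w})\ge n$.

**Proof:** If $P$ involves fewer than $n$ parities, there is an $a\ne0$ with $P(z)=P(z\oplus a)$ for all $z$. Choose $j$ with $a_j\ne0$. Let $A$ be the set of $z$ such that $z_j=0$ and $z\oplus a$ is clean. Its density is $q^{-1}(1-1/q)^{s-1}\ge1/(2q)$. The pairs $\{z,z\oplus a\}$ with $z\in A$ are disjoint, and $P$ errs on a member of each. So its error is at least $1/(2q)>q^{-2}$. □

**Theorem 10.** Let $w\ge100\log n$ and $0\le\epsilon\le2^{-2w}$, and put $L=\min\{n,\log(1/\epsilon)\}$. Then

$$\frac{c\,s^2L}{\log^8n}\le\mathrm{dns}_\epsilon(f_{s,w})\le Cs^2L.$$

**Proof:** The upper bound is Fact 3. For the lower bound, let $P$ be an $\epsilon$-representation with $K$ nonzero coefficients. We may assume $K\le n^3$, since $s^2L\le n^3$. We may also assume $s\ge C\log^3n$ for a large constant $C$, since otherwise Lemma 9 suffices. Note that $2w\le L\le n$ and $\epsilon\le2^{-L}$.

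*Applying the conversion.* Scale $P$ so that $\sum_a|\hat P(a)|=1$. Then $E|P|\ge\max_a|\hat P(a)|\ge1/K$. Moreover $P(x\oplus y)$ is the inner product of the unit vectors

$$\big(\mathrm{sign}(\hat P(a))\,|\hat P(a)|^{1/2}\chi_a(x)\big)_a\qquad\text{and}\qquad\big(|\hat P(a)|^{1/2}\chi_a(y)\big)_a.$$

So $M(x,y)=P(x\oplus y)$ is $K$-normal and $\epsilon$-represents $f^\oplus$.

Take $T$ and $m$ as in Theorem 8 with $d=K$. Then $T\le5\log n$ and $m\ge s/(2T)$. Put

$$r=\Big\lfloor\frac{w}{40\log n}\Big\rfloor,\qquad g=\min\{\lfloor L/w\rfloor,\lfloor m/2\rfloor\},\qquad p=2rg.$$

We have $q\ge n^{100}\ge8sK$ and

$$q(4K)^p\le q\,n^{8rg}\le2^{w+gw/5}\le2^L.$$

Thus Theorem 8 applies.

The reduction it supplies has the form $Q(x,y)=R(x\oplus y)$, where $R$ is obtained from $P$ by fixing and averaging blocks. Hence $R$ has at most $K$ nonzero coefficients. Let $R_j$ be the part of the expansion of $R$ consisting of nonconstant parities inside block $j$. Then $\phi_x(j,b)=R_j(x_j\oplus b)$. Writing $\ell_J(z)=\sum_{j\in J}R_j(z_j)$ for $J\subseteq[m]$, conclusions (a) and (b) become

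$$R_j(0)\le-\mu/2\ \text{ for all }j,\qquad\|\mathbf 1_{\rm clean}\,\ell_{[m]}\|_p\le\Delta.\tag{4}$$

Form $2g$ disjoint groups of $h=\lfloor m/(2g)\rfloor$ blocks each, so that $gh\ge m/4$. Keep the $g$ groups $G$ for which $\ell_G$ has the fewest parities. Each of these has at most $k=\lfloor K/g\rfloor$ parities. Let $\nu$ be the uniform distribution on clean points of $\Sigma^m$. The blocks are independent under $\nu$.

*Each group fluctuates.* For a kept group $G$, let $H=\ell_G^r$. This is a combination of at most $D=\binom{k+r-1}r$ parities, and $D\le n^{3r}\le q^{1/10}$. By Lemma 6,

$$\|H\|_\infty^2\le D\,E[H^2]\le D\,E_\nu[H^2]+\frac{Dm}q\|H\|_\infty^2.$$

Since $Dm/q\le1/2$, we get $H(0)^2\le2D\,E_\nu[H^2]$. By (4), $|\ell_G(0)|\ge h\mu/2$. Taking $2r$-th roots and using (1),

$$\|\ell_G\|_{2r,\nu}\ge\frac{h\mu}2\sqrt{\frac r{2e(k+r)}}.\tag{5}$$

*The fluctuations add up.* At least half of all points are clean, so $\|\ell_{[m]}\|_{p,\nu}\le2\Delta$ by (4). Since $ER_j=0$, we have $|E_\nu R_j|=|R_j(0)|/(q-1)\le2/(q-1)$. Averaging under $\nu$ over the blocks outside $J$ now shows that, for every $J$,

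$$\|\ell_J\|_{p,\nu}\le2\Delta+\frac{2m}{q-1}\le3\Delta.$$

At each point, $\sum_G|\ell_G|\le2\max_J|\ell_J|$, where $G$ ranges over the kept groups and $J$ over their $2^g$ unions. Therefore

$$\Big\|\sum_G|\ell_G|\Big\|_{p,\nu}\le2\cdot2^{g/p}\cdot3\Delta\le12\Delta.$$

Independence and the inequality of arithmetic and geometric means give

$$\prod_G\|\ell_G\|_{2r,\nu}^{1/g}=\Big\|\prod_G|\ell_G|^{1/g}\Big\|_{p,\nu}\le\frac{12\Delta}g.\tag{6}$$

Compare (5) with (6), recalling that $gh\ge m/4$ and $\Delta=28T^2\mu$. We obtain $k/r+1\ge cm^2/T^4$. The right side is at least 2 because $s\ge C\log^3n$. Finally, $L/w\le s\le2Tm$ implies $g\ge cL/(wT)$. Hence

$$K\ge gk\ge\frac{c\,grm^2}{T^4}\ge c\cdot\frac L{wT}\cdot\frac w{\log n}\cdot\frac{s^2}{T^6}\ge\frac{c\,s^2L}{\log^8n}.\qquad\square$$

### 5.2. Consequences for Boosting

**Corollary 11.** There is a constant $C$ for which the following holds. Let $s\ge2$, $N\ge Cs\log s$ and $0\le\epsilon\le s^{-C}$, and put $L=\min\{N,\log(1/\epsilon)\}$. The maximum of $\mathrm{dns}_\epsilon(f)$ over all $s$-term DNF $f$ on $N$ variables is $O(s^2L)$ and $\Omega(s^2L/\log^8(sL))$.

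**Proof:** Take $w=\lfloor\min\{N/s,\frac12\log(1/\epsilon)\}\rfloor$. For large $C$ we have $w\ge100\log(sw)$. Also $\epsilon\le2^{-2w}$, $sw\le sL$, and $\min\{sw,\log(1/\epsilon)\}=\Omega(L)$. Apply Theorem 10 and Fact 3. Any unused variables can be fixed without increasing the error or the number of parities. □

In this range, any boosting algorithm which obtains one parity per stage and ends with a single weighted vote needs nearly as many stages as the Sieve. This holds however the distributions and the parities are chosen.

*Remark 1.* The argument of Klivans and Servedio (2003) shows that a function which is $\epsilon$-hard for majorities of $C\gamma^{-2}\log(1/\epsilon)$ parities has a $\gamma$-hard-core measure against single parities. By the proof of Fact 3, an $s$-term DNF has no such measure when $\gamma<1/(4s+2)$. So Tribes is an explicit function for which this size loss is necessary up to logarithmic factors, whatever proof technique is used.

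*Remark 2.* Tribes is a majority of majorities of its $n$ literals and constants. For exact representation, the two hypothesis classes of (Klivans and Servedio, 2003) therefore differ by a factor of $\tilde\Theta(s^2)$ in the number of distinct parities, where the hidden factor is polylogarithmic in $n$.

*Remark 3.* Removing every logarithm from Theorem 10 would have consequences for coding theory. Suppose $S\subseteq\Sigma$ satisfies $|E_{a\in S}\chi_a(b)|\le1/(4s)$ for all $b\ne0$. Then $1-2\sum_jE_{a\in S}\chi_a(z_j)$ represents Tribes exactly with at most $s|S|+1$ parities. A bound of $\Omega(ns^2)$ would give $|S|=\Omega(ws^2)$, improving the classical bound $\Omega(ws^2/\log s)$ for small-bias sets (Alon et al., 1992).

## 6. Extensions to Arbitrary Features

### 6.1. Definitions

The functions $x\mapsto f_{s,w}(x\oplus y)$ are the $2^n$ formulas obtained from Tribes by negating variables. We now seek features $u_1(x),\dots,u_d(x)$ such that each formula is close to a threshold of these features, with its own weight vector $v(y)$.

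**Definition 12.** Let $\dim_\epsilon(s,w)$ be the least $d$ for which there are maps $u,v:\Sigma^s\to\mathbb R^d$ such that $\langle u(x),v(y)\rangle$ $\epsilon$-represents $f^\oplus$.

The error is averaged over the formulas as well as the inputs, which only strengthens a lower bound. The quantity $\dim_0(s,w)$ is the sign-rank of $f^\oplus$. Since $\chi_a(x\oplus y)=\chi_a(x)\chi_a(y)$, we have $\dim_\epsilon(s,w)\le\mathrm{dns}_\epsilon(f_{s,w})\le2^n$.

**Theorem 13.** (Forster, 2002) Let $u_1,\dots,u_N\in\mathbb R^d$ with $N\ge d$, and suppose every $d$ of them are linearly independent. There is an invertible matrix $A$ such that the vectors $\bar u_i=Au_i/\|Au_i\|$ satisfy $\frac1N\sum_i\bar u_i\bar u_i^{\mathsf T}=I/d$.

It follows that $f^\oplus$ has a $d$-normal $\epsilon$-representation for $d=\dim_\epsilon(s,w)$. First perturb the vectors so that the $u(x)$ are in general position and the $v(y)$ are nonzero. A small perturbation preserves all strictly correct signs. Then replace $u$ by $Au$ and $v$ by $A^{-\mathsf T}v$, and normalize all vectors. The resulting $M$ has $E|M|\ge E[M^2]=1/d$.

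### 6.2. Small Error

**Theorem 14.** There is a constant $C$ such that if $w\ge100\log n$, $s\ge C\log^3n$ and $\epsilon=2^{-2w}$, then

$$\dim_\epsilon(s,w)=\Omega\big(s^2\log(1/\epsilon)/\log^7n\big).$$

**Proof:** Let $d=\dim_\epsilon(s,w)$. We may assume $d\le n^3$. Put $r=\lfloor w/(40\log n)\rfloor$ and $p=2r$. Then $q\ge8sd$ and $(4d)^p\le n^{8r}\le q$. So Theorem 8 applies to a $d$-normal representation, with $T\le5\log n$ and $m\ge s/(2T)$.

Let $h(y)=(E_x|\phi_x(y)|^p)^{1/p}$. For each $y$, the hit pairs contribute at most $2m(m/q)^{1/p}\le2mn^{-10}\le\mu$ to this norm. By conclusion (b), $\|h\|_2\le29T^2\mu$.

For each $y$, the function $x\mapsto\phi_x(y)^r$ is a homogeneous polynomial of degree $r$ in $u'(x)$. These functions lie in one space of dimension at most $D=\binom{d+r-1}r$. Lemma 6, applied at the point $x=y$, gives $|\phi_y(y)|\le\kappa(y)^{1/(2r)}h(y)$. By conclusion (a), Cauchy–Schwarz, Jensen's inequality and (1),

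$$\frac{m\mu}2\le E_y|\phi_y(y)|\le\big(E[\kappa^{1/r}]\big)^{1/2}\|h\|_2\le\sqrt{\frac{e(d+r)}r}\cdot29T^2\mu.$$

Thus $d/r+1\ge cs^2/T^6\ge2$, and so $d\ge cs^2w/\log^7n$. □

### 6.3. Zero Error

At zero error, Theorem 10 gained another factor of $s$ because different blocks use different parities. Arbitrary features may be shared between blocks, so we need a further argument. The next lemma finds a large subfamily of additive functions which lie below a common, low envelope. Its proof is in the spirit of the version-space arguments of (Littlestone, 1988).

**Lemma 15.** Let $X$ be a finite nonempty set and let $A>0$. Suppose that real numbers $\psi_x(j,b)$, for $x\in X$, $j\in[m]$ and $b\in\Sigma$, satisfy

$$E_b\,\psi_x(j,b)=0,\qquad E_y\max_{x\in X}\sum_j\psi_x(j,y_j)\le A.$$

For every integer $k\ge1$ there are sets $X'\subseteq X$ and $J\subseteq[m]$, with $|X'|\ge\frac12(2mq)^{-k}|X|$ and $|J|\ge m-k$, such that

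$$E_b\max_{x\in X'}\psi_x(j,b)\le A/k\qquad\text{for all }j\in J.$$

**Proof:** Put $\theta=1/(2mq)$. For nonempty $Y\subseteq X$ and $J\subseteq[m]$, let

$$\omega(Y,J)=E_y\max_{x\in Y}\sum_{j\in J}\psi_x(j,y_j).$$

This is nonnegative because each sum has mean zero.

Let $t_Y(j,b)$ be the largest $t$ such that at least $\theta|Y|$ elements $x\in Y$ have $\psi_x(j,b)\ge t$. Let $Y_{j,b}$ be the set of those elements. For every $j\in J$,

$$\omega(Y,J)\ge E_b\big[t_Y(j,b)+\omega(Y_{j,b},J\setminus\{j\})\big].$$

Start with $(Y,J)=(X,[m])$. If some $j\in J$ has $E_b\,t_Y(j,b)>A/k$, then for some $b$, passing to $(Y_{j,b},J\setminus\{j\})$ decreases $\omega$ by more than $A/k$. Make this replacement and repeat.

The process stops within $k$ steps. At that point $|Y|\ge\theta^k|X|$, and $E_b\,t_Y(j,b)\le A/k$ for every $j\in J$. For each $(j,b)$, fewer than $\theta|Y|$ elements have $\psi_x(j,b)>t_Y(j,b)$. Deleting all of these removes at most half of $Y$. Let $X'$ be what remains. □

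**Theorem 16.** If $w\ge20\log s$, then $\dim_0(s,w)=\Omega(s^3/\log^9s)$.

When $w=O(\log s)$, Fact 3 gives the nearly matching bound $O(s^3\log s)$.

**Proof:** We may assume that $s$ is large. Fixing surplus bits of $x$ and $y$ to zero lets us take $w=\lceil20\log s\rceil$. We may also assume that $d=\dim_0(s,w)\le s^3$.

Apply Theorem 8 with $\epsilon=0$ and $p=2mw$. Here $T=O(\log s)$, $m=\Omega(s/\log s)$, $\mu\ge1/(4s^3)$ and $q\ge s^{20}$. On a domain of at most $2^p$ points, $\|\cdot\|_\infty\le2\|\cdot\|_p$. So $|Q|\le12\mu$ on clean pairs, $Q\le0$ on hit pairs, and

$$E_y\max_{x:\,(x,y)\text{ clean}}|\phi_x(y)|\le2\Delta.\tag{7}$$

Let $X_0$ be the set of $x$ with $E_yQ(x,y)\ge\mu/2$. Since $Q\le12\mu$ and $EQ=\mu$, this set has density at least $1/24$ in $\Sigma^m$. Since $Q\le0$ on hit pairs,

$$\phi_x(j,x_j)\le-\mu/2\qquad\text{for all }x\in X_0\text{ and all }j.\tag{8}$$

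*A large family of similar functions.* Define

$$\psi_x^\pm(j,b)=\pm\phi_x(j,b)-2m\big(\mathbf 1[b=x_j]-1/q\big).$$

These have mean zero in $b$. The sum $\sum_j\psi_x^\pm(j,y_j)$ equals $\pm\phi_x(y)+2m^2/q$ on clean pairs, and is at most $2m^2/q$ on hit pairs. By (7), both arrays satisfy the hypothesis of Lemma 15 with $A=3\Delta$, on any nonempty subset of $X_0$.

Let $k=\lfloor m/(1000w)\rfloor$. Apply the lemma to $\psi^+$ on $X_0$, and then to $\psi^-$ on the resulting set. Since $2mq\le q^2$, we obtain a set $X\subseteq X_0$ of density at least $q^{-4k}/96\ge2^{-m/100}$. We also obtain a set $J$ of at least $0.99m$ indices for which both envelope bounds hold on $X$.

Fix $x^*\in X$ and let

$$\beta(j,b)=\sum_{\sigma\in\{+,-\}}\Big(\max_{x\in X}\psi_x^\sigma(j,b)-\psi_{x^*}^\sigma(j,b)\Big).$$

Both summands are nonnegative, and $E_b\,\beta(j,b)\le6\Delta/k$ for $j\in J$. Moreover,

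$$|\phi_x(j,b)-\phi_{x^*}(j,b)|\le\beta(j,b)\qquad\text{for }x\in X,\ b\notin\{x_j,x_j^*\}.\tag{9}$$

Put $\delta=600\Delta/k$. Call $(j,b)$ *good* if

$$j\in J,\qquad b\ne x_j^*,\qquad\beta(j,b)\le\delta,\qquad|\phi_{x^*}(j,b)|\le\mu/4.$$

The first three conditions exclude at most a $0.02+1/q$ fraction of all $(j,b)$. The last excludes an $O(1/m)$ fraction, because Fact 4 and the independence of the blocks give

$$\sum_jE_b[\phi_{x^*}(j,b)^2]\le E_y[Q(x^*,y)^2]\le144\mu^2+m/q\le145\mu^2.$$

So at least three quarters of all $(j,b)$ are good.

Let $r=\lceil m/2\rceil$. By Hoeffding's bound, all but an $e^{-m/8}$ fraction of $x\in\Sigma^m$ have at least $r$ good pairs $(j,x_j)$. This includes at least half of $X$. There are at most $2^m$ sets of $r$ indices. Hence there are a set $I$ of $r$ indices and a set $X'\subseteq X$ of density at least $4^{-m}\ge16^{-r}$ such that $(j,x_j)$ is good for all $j\in I$ and $x\in X'$.

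*Multiplying across blocks.* For $x\in X'$, define

$$H_x(y)=\prod_{j\in I}\mathbf 1[(j,y_j)\text{ is good}]\,\big(\phi_x(j,y_j)-\phi_{x^*}(j,y_j)\big).$$

Each factor is linear in the vector $u'(x)-u'(x^*)\in\mathbb R^d$. So $H_x$ is a homogeneous polynomial of degree $r$ in this vector, whose coefficients are functions of $y$ alone. All the $H_x$ therefore lie in one space of dimension at most $\binom{d+r-1}r$.

By (8) and goodness, $H_x(x)^2\ge(\mu/4)^{2r}$. By (9), the $j$-th factor is at most $\delta$ in absolute value unless $y_j=x_j$, in which case it is at most 4. Thus

$$E_y[H_x(y)^2]\le(\delta^2+16/q)^r\le(2\delta^2)^r.$$

The function $\kappa$ of Lemma 6 is consequently at least $(\mu^2/(32\delta^2))^r$ on $X'$. Taking its expectation, extracting $r$-th roots and using (1) yields

$$\frac{\mu^2}{512\,\delta^2}\le\frac{e(d+r)}r.$$

Finally, $\mu/\delta=\Omega(k/T^2)=\Omega(s/\log^4s)$ and $r=\Omega(s/\log s)$. It follows that $d=\Omega(s^3/\log^9s)$. □

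*Remark 4.* Two cases remain open. We do not know whether $s^{2-o(1)}$ parities are necessary at constant error, where the incorrectly classified points may carry nearly all of $E|P|$. We also do not know whether arbitrary features obey the full bound $\tilde\Omega(ns^2)$ at zero error when $w$ is polynomial in $s$.
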